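\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{remark}
\newtheorem{claim}{Claim}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\vol}{vol}

\title{On the limits of fairness characterizations in multi-center allocation problems with identical objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-center allocation problems in which an object may have several identical copies. With one copy per object, \citet{CF} characterize the top-trading-cycles mechanism (TTC) through \emph{internal}, \emph{external}, and \emph{procedural fairness}. Call a mechanism \emph{admissible} if it is strategy-proof, Pareto efficient, and fair in all three senses. We show that an admissible mechanism other than TTC exists exactly when some object has at least two copies and at least two distinct objects lie outside its center (Theorem~\ref{thm:boundary}).

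We then measure how much more trade admissible mechanisms can achieve when each of $k$ centers has a single type of position. For each $k\geq5$, we construct economies in which an admissible mechanism moves at least $k-\sqrt{3k}+1$ times as many agents as TTC at some profile. The gain survives arbitrary changes in the preferences of a small fraction of the agents, which depends only on $k$ (Theorem~\ref{thm:lower}). No procedurally fair mechanism exceeds the factor $k-\sqrt{2k}+3/2$ (Theorem~\ref{thm:upper}), so the largest factor is $k-\Theta(\sqrt k)$.

Finally, for arbitrary capacities, TTC is characterized by strategy-proofness, \emph{non-bossiness}, pair efficiency, internal fairness, and the center lower bound (Theorem~\ref{thm:nb}). Non-bossiness is needed even with one copy per object, so Theorem~3 of \citet{CF} does not hold as stated.
\end{abstract}

\section{Introduction}

We consider exchange among centers that own objects and rank their own members, and we allow a center to own several copies of the same object. When all objects are distinct, this is the multi-center model of \citet{ekiciMC}, which contains the housing markets of \citet{SS}.

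Copies matter for one of the two leading applications of that model. Donor organs differ from one another, but the positions in a worker exchange program often do not. A teacher may ask for a transfer to a district, and an employee for a transfer to a department, without caring whose place he takes \citep{DU}. The organizer of such a program wants to respect seniority within each center. He also wants many of the requested transfers to take place.

With distinct objects, the known results leave him no choice. \citet{ekiciMC} shows that the top-trading-cycles mechanism (TTC) is the only \emph{strategy-proof}, \emph{pair efficient}, and \emph{queuewise rational} mechanism. \citet{CF} reach the same mechanism from fairness. It is singled out by \emph{strategy-proofness}, \emph{pair efficiency}, \emph{internal fairness}, and \emph{external fairness}, and also by \emph{strategy-proofness} and \emph{procedural fairness}. They leave other object capacities as an open problem.

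\subsection{Overview of the paper}

We ask how far these characterizations extend, and what the organizer can gain where they stop. To give them the best chance, we impose all of their properties together and strengthen \emph{pair efficiency} to \emph{Pareto efficiency}. A mechanism that meets these requirements at every preference profile is \emph{admissible}.

Our first result gives the exact boundary. There is an admissible mechanism other than TTC if and only if some object has at least two copies and at least two distinct objects belong to other centers (Theorem~\ref{thm:boundary}). With three or more centers, one duplicated object therefore defeats all three characterizations at once.

Our main results show that the failure can be large. Suppose that there are $k$ centers, each with one type of position, and count the agents who change centers. For $k\geq5$, the supremum of the ratio between this number under an admissible mechanism and under TTC, over all such economies and all profiles, lies between
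\[
k-\sqrt{3k}+1\qquad\text{and}\qquad k-\sqrt{2k}+\tfrac32
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bound does not rest on an isolated profile. It holds in arbitrarily large economies, and it persists when a small fraction of the agents, depending only on $k$, have arbitrary preferences.

The construction runs TTC as if several centers had merged. A merger can leave an agent worse off than in his home position, so we use it only when the reports show that it is safe. The difficulty is that agents may then try to trigger or prevent the merger. We design a safety test such that, whenever one agent's report makes it fail, that agent receives the same position with and without the merger.

Our last result identifies what the properties are missing. For arbitrary capacities, \emph{strategy-proofness}, \emph{non-bossiness}, \emph{pair efficiency}, \emph{internal fairness}, and the \emph{center lower bound} characterize TTC (Theorem~\ref{thm:nb}). For distinct objects, Theorem~3 of \citet{CF}, whose proof is omitted there, asserts this without \emph{non-bossiness}. Example~\ref{ex:three} is a three-agent counterexample to that assertion.

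\subsection*{Organization}
Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} contains Theorems~\ref{thm:boundary}--\ref{thm:upper}. Section~\ref{sec:nb} treats \emph{non-bossiness}, and Section~\ref{sec:con} concludes. The properties of TTC are verified in Appendix~\ref{app}.

\section{Related literature}\label{sec:lit}

Our starting point is \citet{CF}. Like theirs, our results belong to the axiomatic study of TTC that began with \citet{Ma}. Our uniqueness proofs borrow two devices from that literature. One is to move an agent's endowment to second place \citep{Ma,Seth}. The other is to shorten a cycle until \emph{pair efficiency} applies \citep{ekiciPE}.

\subsection*{Identical objects}
\citet{ST} show that, in housing markets with identical houses, TTC with fixed tie-breaking is Pareto efficient and group strategy-proof. They leave its characterization open. The closest negative result is due to \citet{Klaus}. By altering TTC at one profile of a market with five agents and two types, she shows that Ma's characterization and several others do not extend, even under group strategy-proofness. Our constructions also alter TTC on a set of profiles, but they must respect given priorities in addition. This changes the answer: with two types TTC is the only admissible mechanism, and with \emph{non-bossiness} it is the only one for any number of types. In the setting of these two papers, Theorem~\ref{thm:nb} characterizes the TTC rules in which all agents break ties by the same order.

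\subsection*{Worker exchange and capacities}
\citet{DU} characterize a two-sided version of TTC for tuition and worker exchange. Their axiom on internal priorities compares markets with different eligibility quotas, whereas all our properties concern one fixed economy. In school choice, \citet{Morrill} obtains strategy-proof and efficient variants of TTC when schools have several seats. In that model, each school has its own ranking of all students. Here all objects of a center share one ranking of its members, and \emph{internal fairness} applies that ranking to the objects of other centers as well.

\section{Model}\label{sec:model}

\subsection{Multi-center allocation problems with capacities}

An \emph{economy} has a finite set $C$ of centers. Center $c$ has a nonempty finite set $N_c$ of \emph{members}, a strict priority $\succ_c$ over $N_c$, and a set $O_c$ of objects. Object $o$ has $q_o\geq1$ identical copies, and $\sum_{o\in O_c}q_o=|N_c|$. The sets $N_c$ partition the set $N$ of agents, and the sets $O_c$ partition the set $O$ of objects. We write $c(i)$ for the center of agent $i$. The objects in $O_{c(i)}$ are his \emph{home} objects, and the others are \emph{foreign} to him.

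An \emph{allocation} is a map $x:N\to O$ that assigns each object $o$ to exactly $q_o$ agents. Every allocation is \emph{balanced}: for each set of centers, as many of its members receive objects from outside the set as outsiders receive objects from inside it.

Agent $i$ has a strict preference $R_i$ over $O$, with strict part $P_i$. All strict preferences are allowed. The model of \citet{CF} is the case in which $q_o=1$ for each $o$.

In a \emph{worker exchange economy}, each center has a single object, which we identify with the center. The \emph{volume} of an allocation is then the number of agents who move,
\[
\vol(x)=|\{i\in N\mid x_i\neq c(i)\}|.
\]

\subsection{Top Trading Cycles}

A \emph{mechanism} $f$ selects an allocation $f(R)$ for each profile $R$. The mechanism TTC is defined by the following algorithm. An object is \emph{available} while a copy of it remains, and \emph{exhausted} afterwards. The \emph{head} of a center is its remaining member with the highest priority.

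\noindent\rule{\columnwidth}{1pt}
\paragraph{Top Trading Cycles Algorithm:}
\begin{description}
\item[Each step:] Every head points to his best available object, and every available object points to the head of its center. Choose a cycle and \emph{serve} its agents: each leaves with one copy of the object to which he points.
\item[Termination:] Stop when all agents have been served.
\end{description}
\noindent\rule{\columnwidth}{1pt}
\medskip

A center always has as many remaining members as remaining copies. Distinct cycles involve disjoint sets of centers, so executing one leaves the others intact. Hence the order in which cycles are chosen affects neither the set of executed cycles nor the outcome.

The \emph{trading opportunity set} $T_i(R)$ consists of the home objects of $i$ that are available when he becomes the head of his center. They stay available until he is served.

\subsection{Mechanisms and their properties}

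We use the properties in \citet{CF}, with objects now having copies. Each condition is required at every profile $R$. Agent $i$ \emph{envies} $j$ if $f_j(R)\mathbin{P_i}f_i(R)$. Agent $h$ \emph{depends} on $j$ if $f_j(R'_j,R_{-j})=f_h(R)$ for some $R'_j$.
\medskip

\noindent\textbf{Strategy-proofness}. For all $i$ and $R'_i$, $f_i(R)\mathbin{R_i}f_i(R'_i,R_{-i})$.
\medskip

\noindent\textbf{Pareto efficiency}. No allocation $x\neq f(R)$ satisfies $x_i\mathbin{R_i}f_i(R)$ for all $i$.
\medskip

\noindent\textbf{Pair efficiency}. No two agents envy each other.
\medskip

\noindent\textbf{Internal fairness}. No agent envies a member of his center with lower priority.
\medskip

\noindent\textbf{External fairness}. If $i$ envies $j\notin N_{c(i)}$ and $f_j(R)\in O_{c(i)}$, then some $h\succ_{c(i)}i$ depends on $j$.
\medskip

\noindent\textbf{Procedural fairness}. There is no \emph{blocking list}, that is, no list of agents $i_1,\ldots,i_L$, $L\geq1$, with objects $o_\ell\in T_{i_\ell}(R)$ such that $o_{\ell+1}\mathbin{P_{i_\ell}}f_{i_\ell}(R)$ for each $\ell$ (mod $L$).
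\medskip

\noindent\textbf{Queuewise rationality}. The member with the $r$-th highest priority in a center weakly prefers his allotment to his $r$-th best home object, where objects are counted with their multiplicities.
\medskip

\noindent\textbf{Center lower bound}. Each agent weakly prefers his allotment to his worst home object.
\medskip

We also use one property that they do not consider.
\medskip

\noindent\textbf{Non-bossiness}. If $f_i(R'_i,R_{-i})=f_i(R)$, then $f(R'_i,R_{-i})=f(R)$.
\medskip

A mechanism is \textbf{admissible} if it satisfies \emph{strategy-proofness}, \emph{Pareto efficiency}, \emph{internal fairness}, \emph{external fairness}, and \emph{procedural fairness}. Exactly $r-1$ copies of a center are gone when its $r$-th member becomes the head. Thus, \emph{procedural fairness} with $L=1$ implies \emph{queuewise rationality}, and hence the \emph{center lower bound}.

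In a worker exchange economy, $T_i(R)=\{c(i)\}$. The case $L=1$ is then \emph{individual rationality}: $f_i(R)\mathbin{R_i}c(i)$. It implies \emph{external fairness}, since no agent envies a holder of his home object.

\begin{proposition}\label{prop:ttc}
In every economy, TTC is \textbf{admissible} and \textbf{non-bossy}.
\end{proposition}

The proof uses standard arguments and is given in Appendix~\ref{app}.

\section{Main results}\label{sec:main}

\subsection{Where the characterizations stop}

\begin{theorem}\label{thm:boundary}
An economy has an \textbf{admissible} mechanism other than TTC if and only if
\begin{equation}\label{eq:D}
\text{there are $c\in C$ and $a\in O_c$ with $q_a\geq2$ and $|O\setminus O_c|\geq2$.}
\end{equation}
If (\ref{eq:D}) fails, then \textbf{strategy-proofness}, \textbf{internal fairness}, and \textbf{procedural fairness} already characterize TTC.
\end{theorem}

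\subsubsection{Proof of Theorem~\ref{thm:boundary}}

\textbf{Construction.} Assume (\ref{eq:D}), and take distinct $b,d\notin O_c$. Let $1\succ_c2$ be the last two members of $c$. If $b$ and $d$ belong to different centers, let $3$ be the last member of the center of $b$, and $4$ the last member of the center of $d$. Otherwise, let $3$ and $4$ be the last two members of their common center, in this order. Call all other agents \emph{bystanders}. Give each bystander $i$ a home object $z_i$ so that the unused copies are $a,a,b,d$. The \emph{favorite} of an agent in $\{1,2,3,4\}$ is his best object in $\{a,b,d\}$.

Let $U$ be the set of profiles at which
\begin{itemize}
\item each bystander $i$ ranks $z_i$ first;
\item the favorites of agents $1$, $3$, and $4$ are $b$, $a$, and $b$, respectively; and
\item $d\mathbin{P_2}a$.
\end{itemize}
Outside $U$, let $f=TTC$. On $U$, each bystander $i$ receives $z_i$, agent $3$ receives $a$, agent $4$ receives $b$, agent $1$ receives the object he prefers in $\{a,d\}$, and agent $2$ receives the other one.

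Whenever each bystander $i$ ranks $z_i$ first, TTC can begin by serving all bystanders with these objects. On $U$, it then lets $1$ and $3$ trade, so $TTC_1(R)=b$ and $f\neq TTC$.

\emph{Strategy-proofness.} A bystander always receives his TTC allotment, so he cannot manipulate. For $i\in\{1,2,3,4\}$, we may assume that all other agents meet their conditions in the definition of $U$, since otherwise $f=TTC$ for every report of $i$.
\begin{itemize}
\item Agent $1$ always receives his best object in $\{a,d\}$. If his favorite is $a$, TTC gives it to him directly. If it is $d$, the pointers lead from $d$ to agent $3$, possibly through $4$ and $b$, and then through $a$ back to him.
\item Agent $2$ receives $a$ if he reports $a$ above $d$, because $1$ and $3$ then trade. If he reports $d$ above $a$, he receives $a$ or $d$, as determined by $R_1$. Neither misreport helps him.
\item Agent $3$ always receives his favorite. If it is $b$ or $d$, then it points to him, directly or through $4$ and $b$.
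\item Agent $4$ always receives his favorite. If it is $a$ or $d$, then after $1$ and $3$ trade, he either swaps with $2$ or takes $d$.
\end{itemize}

\emph{The other properties on $U$.} The outcome is that of the serial dictatorship in which the bystanders choose first, followed by $3,4,1,2$. It is therefore \emph{Pareto efficient} and \emph{internally fair}. A blocking list contains no bystander, so its objects lie in $\{a,b,d\}$. It then contains neither $3$ nor $4$, who have their favorites. So its only object is $a$, which neither $1$ nor $2$ prefers to his allotment. This proves \emph{procedural fairness}. Only $a$, $b$, and $d$ can be held by agents to whom they are foreign, and no agent prefers a home object among these to his allotment. This proves \emph{external fairness}.

\emph{The other properties outside $U$.} Only \emph{external fairness} needs checking, since dependence refers to other profiles. Suppose that $i$ envies $j\notin N_{c(i)}$, who holds a home object of $i$. By Proposition~\ref{prop:ttc}, it suffices that every object that $j$ can obtain under TTC by some report, he can also obtain under $f$. By the analysis above, this can fail only if $j\in\{1,2\}$ and $j$ alone violates the conditions of $U$. In that case $j$ holds a foreign object only if $j=1$ and he holds $d$. But then $3$, $4$, and all bystanders receive the same objects as on $U$, and none of them envies $j$.
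\medskip

\noindent\textbf{Uniqueness.} Suppose that (\ref{eq:D}) fails, and let $f$ be \emph{strategy-proof}, \emph{internally fair}, and \emph{procedurally fair}. Fix a profile $R$ and a run of $TTC(R)$. We show by induction on $t$ that the agents in the first $t$ cycles receive their $TTC(R)$ allotments under $f$ whenever they report as in $R$.

Fix the reports of the agents in the first $t-1$ cycles. The other agents share the remaining copies, and below ``first'' and ``second'' refer to the remaining objects. Write the $t$-th cycle as $e_1\to h_1\to e_2\to\cdots\to e_K\to h_K\to e_1$. Consider the profiles at which each $h_\ell$ ranks $e_{\ell+1}$ first. At each of them, TTC can begin with the same $t-1$ cycles, so $e_\ell$ is in the trading opportunity set of $h_\ell$. By \emph{procedural fairness}, each $h_\ell$ does at least as well as with $e_\ell$, and some $h_\ell$ receives his first choice. We must show that all of them do. This is clear if $K=1$, so let $K\geq2$.

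\textbf{Case One}: each $e_\ell$ has capacity one. We use a second induction, on the number of agents $h_\ell$ who do not rank $e_\ell$ second. Such an agent would receive his first choice after moving $e_\ell$ to second place, so he receives it by \emph{strategy-proofness}. An agent $h_\ell$ who does rank $e_\ell$ second receives his first choice whenever $h_{\ell-1}$ does, because the only copy of $e_\ell$ is then taken. Since one agent of the cycle receives his first choice, all do.

\textbf{Case Two}: some $e_\ell$, say $e_1$, has capacity at least two. Since (\ref{eq:D}) fails, $e_2$ is the only object outside $c(h_1)$. So there are two centers, and $K=2$. If $h_1$ does not receive $e_2$, then by \emph{internal fairness} no remaining member of his center does. Then $h_2$ receives $e_2$ and neither head has his first choice, a contradiction. Thus, $h_1$ receives $e_2$ at all the profiles considered.

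Suppose that $h_2$ does not receive $e_1$. By \emph{strategy-proofness}, this remains so when he moves $e_2$ to second place, and he then receives $e_2$. Both heads now hold $e_2$, so $q_{e_2}\geq2$. Since (\ref{eq:D}) fails, $O=\{e_1,e_2\}$. By balance, another remaining member of $c(h_2)$ receives $e_1$, contradicting \emph{internal fairness}.

Together with Proposition~\ref{prop:ttc}, this proves Theorem~\ref{thm:boundary}.\qed

\subsection{An admissible mechanism with much more trade}

The mechanism above changes at most three allotments, and only when every bystander has a prescribed first choice. One might therefore hope that admissible mechanisms stay close to TTC in large economies. The next theorem rules this out.

\begin{theorem}\label{thm:lower}
For each $k\geq5$, there are $\gamma>0$ and arbitrarily large worker exchange economies with $k$ centers, each with an \textbf{admissible} mechanism $f$ and a profile $R^*$, such that the following holds. At every profile $R$ that differs from $R^*$ for at most $\gamma|N|$ agents,
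\[
\vol(f(R))\geq\bigl(k-\sqrt{3k}+1\bigr)\vol(TTC(R))\quad\text{and}\quad\vol(TTC(R))\geq\gamma|N|.
\]
\end{theorem}

By \emph{individual rationality}, an agent who moves only under $f$ prefers $f$, and an agent who prefers TTC moves under TTC. At these profiles, replacing TTC with $f$ thus creates at least $k-\sqrt{3k}$ winners for each loser.

\subsubsection{Proof of Theorem~\ref{thm:lower}}

We first give a condition under which two mechanisms can be combined.

\begin{lemma}\label{lem:glue}
Let $g$ and $g'$ be \emph{strategy-proof}, and let $f$ equal $g$ on a set $U$ of profiles and $g'$ elsewhere. Suppose that $g_i(R')=g'_i(R')$ whenever $R\in U$ and $R'=(R'_i,R_{-i})\notin U$. Then $f$ is \emph{strategy-proof}.
\end{lemma}

\begin{proof}
Only deviations between such profiles $R$ and $R'$ need checking. At both, $f$ gives $i$ the same object as $g$, and $g$ is \emph{strategy-proof}.
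\end{proof}

\noindent\textbf{The economy.} Let $m=\lfloor\sqrt{k/3}\rfloor$. Since $k\geq5$, we have $m\geq1$ and $3m\leq k-2$. Number the centers $1,\ldots,k$, and fix a large integer $s$. Put $z_1=s$, and for $c\geq2$ define recursively
\[
M_c=s+z_1+\cdots+z_{c-1},\qquad z_c=(c-1)(M_c+s).
\]
Center $1$ has $s$ members, and every other center has $2M_{k+1}$ members. Note that $|N|/s$ depends only on $k$.

The first $z_c$ members of center $c$ form its \emph{front}, and the others its \emph{tail}. For $c\geq2$, divide the front, in priority order, into \emph{blocks} $B_{c,1},\ldots,B_{c,c-1}$ of size $M_c+s$.
\medskip

\noindent\textbf{The mechanism.} Let $g$ be TTC for the economy in which centers $m+1,\ldots,k$ are merged into one center. The merged center owns the objects $m+1,\ldots,k$. It ranks the members of $m+1$ first, then those of $m+2$, and so on, keeping the order within each original center. Below, ``center'' refers to an original center.

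The \emph{fallback} of a member of center $c$ is his best object in $\{c,\ldots,k\}$. He is \emph{irregular} if either
\begin{itemize}
\item he is in a block $B_{c,j}$ and prefers his fallback to every object in $\{j,\ldots,c-1\}$; or
\item he is in the tail and his fallback is not $c$.
\end{itemize}
This depends only on his own report. Let $U$ be the set of profiles with at most $s-2$ irregular agents, and define
\[
f(R)=\begin{cases}g(R)&\text{if }R\in U,\\ TTC(R)&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:order}
Suppose that at most $s-1$ agents are irregular at $R$. In the runs of both $TTC(R)$ and $g(R)$, the following hold for each center $c$.
\begin{itemize}
\item[$(A_c)$] Object $c$ is available whenever a member of $c$ is served.
\item[$(B_c)$] For each $j<c$, object $j$ is exhausted before the last member of $B_{c,j}$ is served.
\end{itemize}
Consequently, the objects are exhausted in the order $1,\ldots,k$, every agent weakly prefers his allotment to his fallback, and every irregular agent receives his fallback.
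\end{lemma}

\begin{proof}
We use induction on $c$. Note that $(A_c)$ and $(B_c)$ imply that $c-1$ is exhausted before $c$. Also, $(A_c)$ holds for every center that is not merged, because it has as many remaining copies as members. This covers $c=1$.

Let $c\geq2$, and assume both statements for all smaller indices. Suppose that a member of a center $d<c$ receives an object in $\{c,\ldots,k\}$. By $(A_d)$ he prefers it to $d$, so he is in a front or he is irregular. There are at most $M_c$ such agents. By balance, at most $M_c$ members of $c$ receive objects in $\{1,\ldots,c-1\}$.

More than $M_c$ members of $B_{c,j}$ are not irregular, so one of them receives an object in $\{c,\ldots,k\}$. He prefers some object in $\{j,\ldots,c-1\}$, which must be exhausted before he is served. The objects $1,\ldots,c-1$ are exhausted in this order, so $j$ is exhausted by then too. This proves $(B_c)$.

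It remains to prove $(A_c)$ under $g$ for $c>m$. No member of a center $d>c$ is served before all members of $c$ are. When the front of $c$ has just been served, at most $M_c+z_c<2M_{k+1}$ copies of $c$ are gone, so $c$ is still available. By $(B_c)$, the objects $1,\ldots,c-1$ are exhausted at that time. When a later member of $c$ is about to be served, the agents already served form a proper subset of $N_1\cup\cdots\cup N_c$. They hold all copies of $1,\ldots,c-1$, so they cannot also hold all copies of $c$. This proves $(A_c)$.

The order of exhaustion follows, and hence all of $c,\ldots,k$ are available to every member of $c$. By $(B_c)$, no object with index below $j$ is available to a member of $B_{c,j}$, and no object with index below $c$ is available to the tail of $c$. So irregular agents receive their fallbacks.
\end{proof}

\begin{claim}\label{cl:adm}
The mechanism $f$ is admissible.
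\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:adm}]
By Proposition~\ref{prop:ttc}, applied to the merged economy, $g$ is \emph{strategy-proof}, \emph{Pareto efficient}, and \emph{internally fair}. The last two properties pass to $f$.

Let $R\in U$ and $R'=(R'_i,R_{-i})\notin U$. Then exactly $s-1$ agents are irregular at $R'$, and $i$ is one of them. By Lemma~\ref{lem:order}, $g_i(R')=TTC_i(R')$. By Lemma~\ref{lem:glue}, $f$ is \emph{strategy-proof}.

Suppose that there is a blocking list at some $R\in U$. An agent on it whose center has the smallest index prefers an object with a weakly larger index to his allotment, contrary to Lemma~\ref{lem:order}. So $f$ is \emph{procedurally fair}. It is therefore \emph{individually rational}, and hence \emph{externally fair}.
\end{proof}

\noindent\textbf{The profile.} Let
\[
S=\{1,\ldots,m\}\cup\{m+2,m+4,\ldots,3m\},
\]
so $|S|=2m$. The first $s$ members of each center in $S\cup\{k\}$ are its \emph{leaders}. For $c\in S\cup\{k\}$ with $c\neq1$, let $c^-$ be the largest element of $S$ below $c$. Thus, $c^-=c-1$ if $c\leq m$, and $c^-\leq c-2$ otherwise. Define $R^*$ as follows, where each ranking is shown down to the home object.

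\begin{center}
\begin{tabular}{|l|l|}
\hline
Agents & Ranking\\\hline
members of center $1$ & $k,\ 1$\\\hline
leaders of $c\in S\setminus\{1\}$ & $c^-,\ k,\ c$\\\hline
leaders of $k$ & $k^-,\ k$\\\hline
members of center $m+1$ & $1,\ 2,\ \ldots,\ m,\ m+1$\\\hline
all other members of a center $c$ & $c-1,\ c$\\\hline
\end{tabular}
\end{center}

Roughly, TTC lets the leaders trade among themselves and leaves everyone else at home. Under $g$, the leaders of $S$ go to center $k$, and each starts a long chain of moves.

No agent is irregular at $R^*$, as the leaders of a center $c\geq2$ lie in $B_{c,1}$. Let $R$ differ from $R^*$ for $b\leq s-2$ agents, whom we call \emph{deviators}. Then $R\in U$, and Lemma~\ref{lem:order} applies. In particular, under both mechanisms, every non-deviator receives an object shown in the table. Below, $O(b)$ denotes a quantity whose absolute value is at most $b$ times a constant depending only on $k$.

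\begin{claim}\label{cl:ttc}
$s-b\leq\vol(TTC(R))\leq(2m+1)s+O(b)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:ttc}]
Let the \emph{first phase} consist of the steps up to and including the one that exhausts object $1$. All objects are available during it, so every agent served in it receives his first choice. All members of center $1$ are served in it, and at least $s-b$ of them take $k$. This gives the lower bound.

It also shows that at least $s-b$ leaders of $k$ are served in the first phase. At least $s-2b$ of them take $k^-$, so at least $s-2b$ leaders of $k^-$ are served in it. Continuing through $S$, we see that all but $O(b)$ leaders are served in the first phase.

Outside center $1$, the first choice of a non-deviator has a smaller index than his center. So each cycle of the first phase contains a deviator or a member of center $1$. There are at most $s+b$ such cycles, and hence each center in $S\cup\{k\}$ has at most $b$ non-leaders served in that phase.

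Now consider all executed cycles with at least two agents. At most $b$ contain a deviator. Each of the others contains an agent who moves to a larger index, that is, a leader of a center in $S$ who takes $k$. If that center is not $1$, he is served after the first phase, which accounts for $O(b)$ cycles. If it is $1$, the cycle belongs to the first phase. Such a cycle either contains a non-leader of a center in $S\cup\{k\}$, which accounts for $O(b)$ cycles, or consists of one leader from each of the $2m+1$ centers in $S\cup\{k\}$. There are at most $s$ cycles of the last kind, and every cycle has at most $k$ agents.
\end{proof}

\begin{claim}\label{cl:g}
$\vol(g(R))\geq(2mk-3m^2+m)s-O(b)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:g}]
We first show that all but $O(b)$ leaders of the centers in $S$ receive $k$. This is clear for center $1$.

Let $c\in S\cup\{k\}$ with $c>m$. Its leaders are served after all members of center $c-1$, which is also part of the merger. By $(B_{c-1})$, object $c^-\leq c-2$ is exhausted by then. So every non-deviating leader of $c$ receives $k$.

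For $2\leq c\leq m$, let $p_c$ be the number of members of $c$ served while $c-1$ is available. Since $c$ is not merged, $p_c$ is also the number of copies of $c$ taken in those steps. Non-deviating members of $c$ and of $m+1$ take none of these copies, since they prefer $c-1$. Non-deviating leaders of $m+2$ take none, since they receive $k$. By the table, each of these copies therefore goes to a deviator or, if $c<m$, to a member of $c+1$. Hence $p_m\leq b$, and $p_c\leq b+p_{c+1}$ for $c<m$. Thus, $p_c=O(b)$. Every non-deviating leader of $c$ who is not counted in $p_c$ receives $k$.

We have found $2ms-O(b)$ agents who move to a larger index. Next, fix $c\in\{m+1,\ldots,k\}$, and let $n_c=|\{d\in S\mid d<c\}|$. By balance, at least $n_cs-O(b)$ members of the centers $c,\ldots,k$ receive objects in $\{1,\ldots,c-1\}$. A non-deviating member of a center $d>c$ receives $d-1$, $d$, or $k$, so he is not among them. Hence at least $n_cs-O(b)$ members of $c$ move to a smaller index. Finally,
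\[
2m+\sum_{c=m+1}^{k}n_c=2m+m(k-m)+\sum_{j=1}^{m}(k-m-2j)=2mk-3m^2+m.\qedhere
\]
\end{proof}

To finish, let $D=2m+1\geq3$ and $D_0=2\sqrt{k/3}$, so that $|D-D_0|\leq1$. Then
\begin{align*}
\frac{2mk-3m^2+m}{2m+1}&=k+2-\frac kD-\frac{3D}4-\frac5{4D}\\
&=k-\sqrt{3k}+2-\frac{3(D-D_0)^2+5}{4D}\ \geq\ k-\sqrt{3k}+\frac43.
\end{align*}
Recall that $|N|/s$ depends only on $k$. If $\gamma$ is small enough in terms of $k$, then $b\leq\gamma|N|$ implies $b\leq s-2$, so $f(R)=g(R)$, and Claims~\ref{cl:ttc} and~\ref{cl:g} give both inequalities of Theorem~\ref{thm:lower}.\qed

\subsection{An upper bound from procedural fairness}

The factor in Theorem~\ref{thm:lower} is optimal up to the coefficient of $\sqrt k$. This remains true if all properties except \emph{procedural fairness} are dropped.

\begin{theorem}\label{thm:upper}
In a worker exchange economy with $k$ centers, let $f$ satisfy \textbf{procedural fairness}. Then, at every profile $R$,
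\[
\vol(f(R))\leq\Bigl(k-\sqrt{2k}+\frac32\Bigr)\vol(TTC(R)).
\]
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Let $x=f(R)$ and $y=TTC(R)$. Number the centers in the order in which TTC exhausts them, breaking ties arbitrarily. When $i$ is served, all of $c(i),\ldots,k$ are available, so
\begin{equation}\label{eq:later}
y_i\mathbin{R_i}d\quad\text{for each }d\geq c(i).
\end{equation}
Give agent $i$ the weight $w_i=1+x_i-c(i)$ if $x_i>c(i)$, and $w_i=0$ otherwise. Note that $w_i\leq k+1-c(i)$. Since $\sum_i(x_i-c(i))=0$, the number of agents with $x_i<c(i)$ is at most the sum of the positive differences $x_i-c(i)$. Therefore, $\vol(x)\leq\sum_iw_i$.

If $y_i=c(i)$, then $w_i=0$ by (\ref{eq:later}) and \emph{individual rationality}. It remains to bound the average weight in a TTC cycle with $L\geq2$ agents. These agents do not form a blocking list, so one of them, say $i$, has $x_i\mathbin{R_i}y_i$. There are two possibilities. The first is $w_i=0$. Otherwise $x_i>c(i)$, and (\ref{eq:later}) gives $x_i=y_i=c(j)$, where $j$ is the next agent in the cycle. Then
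\[
w_i+w_j\leq\bigl(1+c(j)-c(i)\bigr)+\bigl(k+1-c(j)\bigr)=1+\bigl(k+1-c(i)\bigr).
\]
In both cases, the weight of the cycle is at most one plus the sum of $k+1-c$ over $L-1$ distinct centers $c$. Its average weight is thus at most
\[
\frac1L\Bigl(1+\sum_{c=1}^{L-1}(k+1-c)\Bigr)=k+\frac32-\frac kL-\frac L2\leq k+\frac32-\sqrt{2k}.
\]
Summing over the cycles proves Theorem~\ref{thm:upper}.\qed

\section{Relation to non-bossiness}\label{sec:nb}

Theorem~3 of \citet{CF} states that, with distinct objects, \emph{strategy-proofness}, \emph{pair efficiency}, \emph{internal fairness}, and the \emph{center lower bound} characterize TTC. A smaller version of the construction for Theorem~\ref{thm:boundary} shows that a further property is needed. It does not affect their other results.

\begin{example}\label{ex:three}
Let $N_c=\{1,2\}$ with $1\succ_c2$, $O_c=\{a,b\}$, $N_{c'}=\{3\}$, and $O_{c'}=\{d\}$. If agents $1$ and $3$ rank $a$ first and $d\mathbin{P_2}b$, let $f$ be the serial dictatorship with the order $3,1,2$. Otherwise, let $f=TTC$.

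At the exceptional profiles, agent $3$ receives $a$, which TTC gives to agent $1$. Agents $1$ and $2$ do at least as well as with $b$. So $f\neq TTC$, and $f$ satisfies \emph{Pareto efficiency}, \emph{internal fairness}, and the \emph{center lower bound}.

For \emph{strategy-proofness}, it suffices to consider each agent when the other two meet their conditions. Agent $1$ then always receives his best object in $\{b,d\}$, and agent $3$ always receives his first choice. Agent $2$ receives his best object in $\{b,d\}$ if $b\mathbin{P_1}d$, and always receives $b$ otherwise.\hfill$\diamond$
\end{example}

\subsection{A characterization for all capacities}

Adding \emph{non-bossiness} repairs the statement, and the result then holds for every economy. In particular, every admissible mechanism other than TTC is bossy.

\begin{theorem}\label{thm:nb}
In every economy, a mechanism $f$ satisfies \textbf{strategy-proofness}, \textbf{non-bossiness}, \textbf{pair efficiency}, \textbf{internal fairness}, and the \textbf{center lower bound} if and only if $f=TTC$.
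\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:nb}}

TTC has these properties by Proposition~\ref{prop:ttc}. Let $f$ have them too. With distinct objects, the usual proofs infer that an object held by one agent is denied to another. This fails with copies, so we count the copies held by a group instead.

We use a standard consequence of \emph{strategy-proofness} and \emph{non-bossiness} \citep{Svensson}: if an agent switches to a report that ranks his allotment first, the allocation does not change.

\begin{claim}\label{cl:cycle}
Let $h_1,\ldots,h_K$ be the highest-priority members of distinct centers $c_1,\ldots,c_K$, and let $e_\ell\in O_{c_\ell}$. If each $h_\ell$ ranks $e_{\ell+1}$ first (mod $K$), then each $h_\ell$ receives $e_{\ell+1}$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:cycle}]
We use induction on $K$. Let $H=\{h_1,\ldots,h_K\}$. Call a profile \emph{bad} if each $h_\ell$ ranks $e_{\ell+1}$ first but some $h_\ell$ does not receive it. By \emph{strategy-proofness}, a profile stays bad when such an agent reorders the objects below his first choice.

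Suppose that bad profiles exist. Choose one, $R$, at which the fewest agents outside $H$ receive foreign objects. We may assume that each $j\notin H$ ranks $f_j(R)$ first, followed by his remaining home objects. Fix these reports from now on. By the \emph{center lower bound}, $j$ always receives $f_j(R)$ or a home object. By minimality, at every bad profile he keeps $f_j(R)$ if it is foreign. So the center from which he receives his object is the same at all bad profiles. Therefore,
\begin{equation}\label{eq:count}
\text{from each center, $H$ holds the same number of copies at all bad profiles.}
\end{equation}

\noindent\textbf{\textit{Induction basis.}} Let $K=1$. Let $h_1$ rank his other home objects directly below $e_1$. He then receives a home object $o\neq e_1$. By \emph{internal fairness}, no member of $c_1$ receives $e_1$, so an outsider does. By balance, some other member $j$ of $c_1$ receives a foreign object $d$.

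Let $h_1$ move $d$ to second place. By \emph{strategy-proofness}, he receives $d$ or $o$. If he receives $o$, then by \emph{non-bossiness} $j$ keeps $d$, violating \emph{internal fairness}. So he receives $d$, contradicting (\ref{eq:count}).

\noindent\textbf{\textit{Induction step.}} Let $K\geq2$. One at a time, let each $h_\ell$ move $e_\ell$ to second place. The profile stays bad: either $h_\ell$ misses his first choice, or the allocation does not change. By the induction basis, $h_\ell$ can obtain $e_\ell$ by ranking it first. So he now receives $e_{\ell+1}$ or $e_\ell$.

\textbf{Case One}: each $h_\ell$ receives $e_\ell$. Let $h_K$ rank $e_1$ first and $e_2$ second. He still misses $e_1$. By the induction hypothesis for $h_2,\ldots,h_K$, he can obtain $e_2$ by ranking it first, so he receives $e_2$. By (\ref{eq:count}), $H$ holds just one copy from $c_2$, so $h_1$ receives $e_1$. Then $h_1$ and $h_K$ envy each other, contradicting \emph{pair efficiency}.

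\textbf{Case Two}: some, but not all, agents in $H$ receive their first choices. After a cyclic relabeling, $h_K$ does and $h_1$ does not, so both hold $e_1$. By balance, some other member $j$ of $c_1$ holds a foreign object $d$. By \emph{internal fairness}, $d\neq e_2$.

Let $h_1$ rank $e_2,d,e_1$ at the top, in this order. He still misses $e_2$, and he does at least as well as with $e_1$. As in the induction basis, \emph{non-bossiness} and \emph{internal fairness} rule out $e_1$. So he receives $d$. Now $h_K$ is the only agent in $H$ who can hold a copy from $c_1$, contradicting (\ref{eq:count}).
\end{proof}

We finish by induction on $|N|$. Fix a profile $R$ and the first cycle of $TTC(R)$, and hold the reports of its agents fixed. By Claim~\ref{cl:cycle}, they receive their TTC allotments whatever the others report. If no other agents exist, we are done. Otherwise, remove the cycle's agents with their copies, and delete exhausted objects and empty centers.

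By \emph{strategy-proofness} and \emph{non-bossiness}, the allocation does not depend on where a remaining agent ranks the deleted objects. So $f$ induces a mechanism for the smaller economy, which inherits the first four properties. It also inherits the \emph{center lower bound}, as one sees by placing the deleted objects at the top of each ranking. By induction, it is TTC for the smaller economy. Hence $f(R)=TTC(R)$.\qed

\section{Conclusion}\label{sec:con}

Identical positions change what fairness implies for multi-center exchange. With three or more centers, the known characterizations of TTC fail as soon as one object is duplicated. In worker exchange with $k$ centers, the same properties then allow $k-\Theta(\sqrt k)$ times as many transfers in the most favorable economies. Requiring \emph{non-bossiness} brings back TTC and gives up this gain. We close with two limitations.

\subsection{The size of the gain}
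Our bounds place the coefficient of $\sqrt k$ between $\sqrt2$ and $\sqrt3$, and we do not determine it. Also, Theorem~\ref{thm:lower} is a worst-case statement about TTC. Its economies have one small center and long queues elsewhere, and $\gamma$ shrinks quickly with $k$. It does not estimate the gain in a typical program.

\subsection{Balancedness}
We have kept the assumption that each center has as many copies as members, and our counting arguments rely on it. The other extension raised by \citet{CF}, to centers with surpluses or shortages, is not covered by our results.

\begin{thebibliography}{99}

\bibitem[Cheng and Feng(2025)]{CF}
Cheng, Y. and D. Feng (2025): ``On fairness of multi-center allocation problems,'' arXiv:2509.21812.

\bibitem[Dur and \"Unver(2019)]{DU}
Dur, U.~M. and M.~U. \"Unver (2019): ``Two-sided matching via balanced exchange,'' \emph{Journal of Political Economy}, 127, 1156--1177.

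\bibitem[Ekici(2024a)]{ekiciPE}
Ekici, \"O. (2024a): ``Pair-efficient reallocation of indivisible objects,'' \emph{Theoretical Economics}, 19, 551--564.

\bibitem[Ekici(2024b)]{ekiciMC}
Ekici, \"O. (2024b): Paper introducing multi-center allocation problems, cited here as reported in Cheng and Feng (2025).

\bibitem[Klaus(2026)]{Klaus}
Klaus, B. (2026): ``On the difficulty of characterizing top trading cycles with identical houses,'' arXiv:2611.03251.

\bibitem[Ma(1994)]{Ma}
Ma, J. (1994): ``Strategy-proofness and the strict core in a market with indivisibilities,'' \emph{International Journal of Game Theory}, 23, 75--83.

\bibitem[Morrill(2015)]{Morrill}
Morrill, T. (2015): ``Two simple variations of top trading cycles,'' \emph{Economic Theory}, 60, 123--140.

\bibitem[Sandholtz and Tai(2026)]{ST}
Sandholtz, W. and A. Tai (2026): ``Shapley--Scarf markets with objective indifferences,'' arXiv:2503.18144.

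\bibitem[Sethuraman(2016)]{Seth}
Sethuraman, J. (2016): ``An alternative proof of a characterization of the TTC mechanism,'' \emph{Operations Research Letters}, 44, 107--108.

\bibitem[Shapley and Scarf(1974)]{SS}
Shapley, L. and H. Scarf (1974): ``On cores and indivisibility,'' \emph{Journal of Mathematical Economics}, 1, 23--37.

\bibitem[Svensson(1999)]{Svensson}
Svensson, L.-G. (1999): ``Strategy-proof allocation of indivisible goods,'' \emph{Social Choice and Welfare}, 16, 557--567.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:ttc}}\label{app}

\emph{Strategy-proofness and non-bossiness.} Fix $i$ and $R_{-i}$, and execute cycles that do not contain $i$ for as long as possible. This does not use the report of $i$. Let $A_i$ be the set of objects then available. From each of them, the pointers lead to $i$, since otherwise another cycle would exist. So $i$ receives his best object in $A_i$, and the rest of the run depends on his report only through that object.
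\medskip

\noindent\emph{Pareto efficiency and internal fairness.} Each agent receives his best object among those available when he is served. The outcome is therefore that of a serial dictatorship, in an order that agrees with every center's priority.
\medskip

\noindent\emph{External fairness.} Suppose that $i$ envies $j\notin N_{c(i)}$, who receives $o\in O_{c(i)}$. Then $o$ is exhausted before $i$ is served. So, in the cycle of $j$, object $o$ points to some $h\succ_{c(i)}i$. The same cycle is executed in the run that postpones $j$ for as long as possible. Hence the allotment of $h$ lies in $A_j$, and $h$ depends on $j$.
\medskip

\noindent\emph{Procedural fairness.} Given any list of agents with objects from their trading opportunity sets, take an agent on it who is served earliest. All objects on the list are available at that step, so he prefers none of them to his allotment.\qed

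\end{document}
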